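# Deep Convolutional Neural Networks on Colliding Cartoon Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs, Wiatowski, and Bölcskei, 2016, showed that deforming a cartoon function by an amount $\varepsilon$ changes its convolutional network features by $O(\varepsilon^{1/2})$. Their argument also covers images whose objects move independently of one another. The Lipschitz bounds known for wavelet networks do not, as they require a single diffeomorphism of the whole image. We prove a stability bound for independent motion, with occlusions, in wavelet networks of infinite depth. The bound is governed by the order of contact between the edges of different objects. For planar contact of order $k$ it has exponent $\frac12+\frac1{2k}$, and we show that this exponent cannot be improved. In particular, the exact exponent for two touching discs is $\frac34$.

## I. Introduction

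A feature extractor for image classification should respond little to small geometric changes of its input. Mallat [1] established this property for scattering networks, which alternate wavelet convolutions and modulus non-linearities. His bound is linear, up to a logarithm, in the size of a $C^2$-diffeomorphism. Wiatowski and Bölcskei [2] treated general filters and non-linearities by *decoupling*: they bound the deformation error of the signal and then use that the network is contractive. For the cartoon functions of Donoho [3], decoupling gives the exponent $\frac12$, as shown by Grohs, Wiatowski, and Bölcskei [4].

Both approaches have since been developed further. Nicola and Trapasso [5] lowered the regularity in Mallat's theorem to $C^{1+\alpha}$. Getter and Trapasso [6] found the Sobolev thresholds at which wave-packet networks become Lipschitz-stable under bi-Lipschitz deformations. Discontinuous deformations are treated in [7] by decoupling, for signals in multiresolution spaces and in a Besov space of continuous functions.

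A cartoon image, however, consists of objects, and objects move separately. They touch, come apart, and hide one another. No homeomorphism turns two touching discs into two separated discs, so the structural results of [1], [5], [6] do not apply. To our knowledge, the best available exponent is then the $\frac12$ obtained by applying [4] to each object.

*Contributions.* We ask how stable a wavelet network is when the objects of a cartoon image move independently. Theorem 1 bounds the feature error by $\varepsilon$ times the square root of a *contact integral*, which measures how closely different edges approach each other. For non-overlapping uniformly convex objects this gives $\varepsilon^{3/4}$ in the plane, $\varepsilon\log^{1/2}(1/\varepsilon)$ in dimension three, and $\varepsilon$ in higher dimensions, uniformly in the positions of the objects. Theorem 2 gives a matching lower bound in the plane, up to a power of a logarithm, for every order of contact $k\ge2$. Thus, directional wavelet networks are not Lipschitz-stable even under rigid motions of two discs.

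*Notation.* Throughout, $d\ge2$, $\hat f(\omega):=\int f(x)e^{-ix\cdot\omega}dx$, and $\langle x\rangle:=(1+|x|^2)^{1/2}$. Surface measure is denoted by $\sigma$, and $|D\tau|$ is the operator norm of the Jacobian. We set $(F_\tau f)(x):=f(x-\tau(x))$ and $[S,T]:=ST-TS$. Operators act componentwise on countable families $u=(u_q)_q$, and $\|u\|_2^2:=\sum_q\|u_q\|_2^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants with the dependencies stated in the result being proved.

## II. Wavelet-based feature extractors

We consider the networks of [2], [4] with modulus non-linearities, no sub-sampling, and the same filters in every layer.

**Definition 1.** Schwartz functions $\chi$ and $g_\lambda$, $\lambda\in\Lambda$, form a *wavelet bank* if there are $\kappa\in(0,1)$ and $\nu_\lambda\in\mathbb R^d$, with $r_\lambda:=|\nu_\lambda|^{-1}\le1$, such that:

- (W1) $|\hat\chi|^2+\sum_\lambda|\hat g_\lambda|^2=1$, and $\hat\chi$ has compact support.
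- (W2) $|\omega-\nu_\lambda|\le\kappa|\omega|$ on $\operatorname{supp}\hat g_\lambda$.
- (W3) $|\nabla^j\hat g_\lambda|\le C_jr_\lambda^j$ for all $j\geq0$, and the number of $\lambda$ with $R\le|\nu_\lambda|\le2R$ is bounded uniformly in $R$.

The bank is *directional* if, for some $\theta_0<\pi/4$ and all $\lambda$, any two vectors in $\operatorname{supp}\hat g_\lambda$ enclose an angle of at most $\theta_0$.

Meyer-type directional wavelets are an example. Here, $\hat g_{j,l}(\omega)=a(2^{-j}|\omega|)b_l(\omega/|\omega|)$ for $j\ge0$, with $a$ supported in $[1,4]$ and $b_l$ supported in a small cap around $e_l$. One takes $\nu_{j,l}=2^je_l$.

By (W2), $|\nu_\lambda|/2\le|\omega|\le|\nu_\lambda|/(1-\kappa)$ on $\operatorname{supp}\hat g_\lambda$. Hence $\int g_\lambda=0$ and, for every $N$,

$$|g_\lambda(x)|+r_\lambda|\nabla g_\lambda(x)|\le C_N\,r_\lambda^{-d}\langle x/r_\lambda\rangle^{-N}.\tag{1}$$

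Let $W_\lambda u:=u*g_\lambda$. The map $Wu:=(u*\chi,(W_\lambda u)_\lambda)$ is an isometry. Put $U[\lambda]u:=|W_\lambda u|$ and $Uu:=(U[\lambda]u)_\lambda$. For a path $q=(\lambda_1,\dots,\lambda_n)$, put $U[q]:=U[\lambda_n]\cdots U[\lambda_1]$, where the empty path gives the identity. The features and their norm are

$$\Phi(f):=\big((U^nf)*\chi\big)_{n\ge0},\qquad|||\Phi(f)|||^2:=\sum_{n\ge0}\|(U^nf)*\chi\|_2^2.\tag{2}$$

The map $\Phi$ is contractive, i.e., $|||\Phi(f)-\Phi(h)|||\le\|f-h\|_2$ [2, Prop. 4].

We will use the known fact that the modulus lowers frequencies (see [1], [6], [8], [9]). For $z,v\in H^1$, the identity $|z|=|e^{-i\nu\cdot x}z|$ and conditions (W1), (W2) give

$$\big|\nabla|z|\big|\le|(\nabla-i\nu)z|,\qquad\sum_\lambda\|(\nabla-i\nu_\lambda)W_\lambda v\|_2^2\le\kappa^2\|\nabla v\|_2^2.\tag{3}$$

Together with $\|Uv\|_2\le2\|\nabla v\|_2$, this yields the first statement in

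$$\|U^nv\|_2\le2\kappa^{n-1}\|\nabla v\|_2\quad(n\ge1),\qquad|||\Phi(f)|||=\|f\|_2\quad(f\in L^2).\tag{4}$$

The second follows because $W$ is an isometry and, by density, $\|U^nf\|_2\to0$.

## III. Cartoon scenes

We extend the cartoon functions of [4] to several objects, in the spirit of layered image models [10].

**Definition 2.** A *scene* with $m$ objects and size $K$ is a function

$$f=\sum_{j=0}^mf_j\,G_j(\mathbb 1_{B_1},\dots,\mathbb 1_{B_m}),\tag{5}$$

together with this representation. The objects $B_i\subseteq\mathbb R^d$ are compact domains with $C^2$-boundary and $\sigma(\partial B_i)\le K$. The intensities $f_j\in H^1$ satisfy $\|f_j\|_\infty,\|\nabla f_j\|_2\le K$. The visibility rules $G_j:\{0,1\}^m\to[0,1]$ are arbitrary.

A *motion of size $\varepsilon$* is a tuple $\boldsymbol\tau=(\tau_0,\dots,\tau_m)$ of Lipschitz vector fields with $\|\tau_j\|_\infty,\|D\tau_j\|_\infty\le\varepsilon$. It transforms $f$ into

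$$f^{\boldsymbol\tau}:=\sum_{j=0}^m(F_{\tau_j}f_j)\,G_j(F_{\tau_1}\mathbb 1_{B_1},\dots,F_{\tau_m}\mathbb 1_{B_m}).$$

Every cartoon function of [4] is a scene with one object. The rules $G_0=1$, $G_j(y)=y_j$ describe sums of cartoon functions. The rules $G_j(y)=y_j\prod_{i>j}(1-y_i)$, with $y_0:=1$, describe opaque objects in front of a background.

Let $\delta_i(x):=\min\{1,\min_{j\ne i}\operatorname{dist}(x,\partial B_j)\}$. The *contact integral* of the scene is

$$I(\varepsilon):=\sum_{i=1}^m\int_{\partial B_i}\frac{d\sigma}{\varepsilon+\delta_i}.\tag{6}$$

Gap integrals of this form are familiar from the conductivity of densely packed media [11].

## IV. Main results

We first record that, for $\|D\tau\|_\infty\le\frac12$, a change of variables and integration along segments give

$$\|F_\tau v\|_2\le2^{d/2}\|v\|_2,\qquad\|F_\tau v-v\|_2\le2^{d/2}\|\tau\|_\infty\|\nabla v\|_2.\tag{7}$$

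Our plan is to imitate a motion by one deformation, except where the gap between two edges is of order $\varepsilon$ or smaller. This deformation has a Jacobian of order one in narrow gaps, so bounds in terms of $\|D\tau\|_\infty$ are of no use. The following result takes into account where the Jacobian is large.

**Proposition 1.** *Let $A\ge1$, $0<\varepsilon\le1$, and let $\rho:\mathbb R^d\to[\varepsilon,2]$ be $1$-Lipschitz. Let $\tau$ be a Lipschitz vector field with*

$$|\tau|\le A\varepsilon,\qquad|D\tau|\le\min\{1/2,\ A\varepsilon/\rho\}\quad\text{a.e.}\tag{8}$$

*Then, every scene $f$ satisfies*

$$|||\Phi(F_\tau f)-\Phi(f)|||\le C\varepsilon\,(1+J)^{1/2},\qquad J:=\sum_{i=1}^m\int_{\partial B_i}\frac{d\sigma}\rho,\tag{9}$$

*where $C$ depends only on the wavelet bank, $A$, $m$, and $K$.*

*Proof.* The proof is given in Appendix A. ∎

**Theorem 1.** *For every wavelet bank and all $m,K$, there is a $C>0$ with the following property. For all scenes $f$ with $m$ objects and size $K$, and all motions $\boldsymbol\tau$ of size $0<\varepsilon\le\frac12$,*

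$$|||\Phi(f^{\boldsymbol\tau})-\Phi(f)|||\le C\varepsilon\,\big(1+I(\varepsilon)\big)^{1/2}.\tag{10}$$

*Proof.* Let $d_i:=\operatorname{dist}(\cdot,\partial B_i)$, and let $\delta$ be the second smallest of the numbers $d_1,\dots,d_m,1,1$. Then $\delta$ is $1$-Lipschitz and equals $\delta_i$ on $\partial B_i$. For $\rho:=\varepsilon+\delta$ we therefore have $J=I(\varepsilon)$.

Assume first that $\varepsilon\le1/(4m)$. Let $\zeta$ equal $1$ on $[0,\frac14]$, vanish on $[\frac12,\infty)$, and be affine in between. Set

$$\theta_i:=\zeta\Big(\frac{d_i}{\delta+24m\varepsilon}\Big),\qquad\tau:=\sum_{i=1}^m\theta_i\tau_i,\qquad S:=\{\delta<24m\varepsilon\}.$$

Since $|\nabla\theta_i|\le6/(\delta+24m\varepsilon)$, condition (8) holds with $A=8m$.

Let $x\notin S$. If $\theta_j(x)\ne0$, then $d_j(x)<\delta(x)$, which is possible for at most one $j$. Hence $|\tau(x)|\le\varepsilon$. If $d_i(x)\le\varepsilon$, then $\theta_i(x)=1$ and $\tau(x)=\tau_i(x)$. If $d_i(x)>\varepsilon$, then neither $\tau$ nor $\tau_i$ moves $x$ across $\partial B_i$. So $F_\tau\mathbb 1_{B_i}=F_{\tau_i}\mathbb 1_{B_i}$ outside $S$, and

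$$|f^{\boldsymbol\tau}-F_\tau f|\lesssim\sum_j|F_{\tau_j}f_j-F_\tau f_j|+\mathbb 1_S\sum_i|F_{\tau_i}\mathbb 1_{B_i}-F_\tau\mathbb 1_{B_i}|.$$

If $\varepsilon>1/(4m)$, we use this inequality with $\tau=0$ and $S=\mathbb R^d$. In both cases, $F_\tau\rho\lesssim\varepsilon$ and $F_{\tau_i}\rho\lesssim\varepsilon$ on $S$.

Lemma 3 in Appendix A, with $t=1$, gives $\mathbb 1_{B_i}=\rho h_i+v_i$ with $\|h_i\|_2+\|\nabla v_i\|_2\lesssim J^{1/2}$. Applying (7) to $f_j$, $h_i$, and $v_i$, we obtain $\|f^{\boldsymbol\tau}-F_\tau f\|_2\lesssim\varepsilon(1+J)^{1/2}$. Contractivity of $\Phi$ and (9) now give (10). ∎

Since $I(\varepsilon)\le mK/\varepsilon$, the rate in (10) is never worse than the rate $\varepsilon^{1/2}$ of [4]. It is better as soon as the edges are close only on small sets.

**Corollary 1.** *Suppose that $\sigma\{x\in\partial B_i:\delta_i(x)\le s\}\le Hs^\beta$ for all $i$ and $0<s<1$. Then, with constants depending also on $H$ and $\beta$,*

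$$|||\Phi(f^{\boldsymbol\tau})-\Phi(f)|||\lesssim\begin{cases}\varepsilon^{(1+\beta)/2},&0\le\beta<1,\\ \varepsilon\log^{1/2}(1/\varepsilon),&\beta=1,\\ \varepsilon,&\beta>1.\end{cases}$$

*The hypothesis holds with $\beta=(d-1)/2$ and $H=H(d,m,K)$ if the objects are convex, have disjoint interiors, and have all principal curvatures at least $1/K$.*

*Proof.* The layer-cake formula gives $I(\varepsilon)\lesssim1+\int_0^1s^\beta(\varepsilon+s)^{-2}ds$, which proves the first claim.

For the second, separate $B_i$ from $B_j$ by a hyperplane, and let $x_0$ be the point of $B_i$ nearest to it. By Blaschke's rolling theorem [12, Sec. 3.2], $B_i$ lies in a ball of radius $K$ tangent to $\partial B_i$ at $x_0$. Hence $\operatorname{dist}(x,B_j)\ge|x-x_0|^2/(2K)$ on $B_i$. The part of a convex surface inside a ball of radius $\sqrt{2Ks}$ has measure $\lesssim s^{(d-1)/2}$. ∎

**Remark 1.** Close contact is rare. Suppose that fixed objects are placed by independent random translations with bounded densities. The $s$-neighborhood of a compact $C^2$-hypersurface has volume $O(s)$, so $\mathbb E\,I(\varepsilon)=O(\log(1/\varepsilon))$. The root-mean-square feature error is then $O(\varepsilon\log^{1/2}(1/\varepsilon))$, even if the motion is chosen after the placement.

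Our second main result shows that the fractional exponents are attained. For real $k\ge2$ and $\varepsilon\ge0$, let

$$B^\pm_\varepsilon:=\{x\in\mathbb R^2:|x_1|^k+|x_2\mp(1+\varepsilon)|^k\le1\},\qquad f^\varepsilon:=\mathbb 1_{B^+_\varepsilon}+\mathbb 1_{B^-_\varepsilon}.$$

The two objects in $f^0$ have contact of order $k$ at the origin, and $f^\varepsilon$ results from translating them apart. For $k=2$ they are discs.

**Theorem 2.** *For every directional wavelet bank on $\mathbb R^2$ and every $k\ge2$, there are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$\frac{c\,\varepsilon^{\frac12+\frac1{2k}}}{\log^{15k+24}(1/\varepsilon)}\le|||\Phi(f^\varepsilon)-\Phi(f^0)|||\le C\,\varepsilon^{\frac12+\frac1{2k}}.\tag{11}$$

*Proof.* A boundary point of one object within distance $s$ of the other has $|x_2|\le s$. These points form arcs of length $\lesssim s^{1/k}$, so the upper bound is Corollary 1 with $\beta=1/k$. The lower bound is proved in Appendix B. ∎

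Every number in $(\frac12,\frac34]$ is therefore the exact exponent of a fixed scene under a rigid motion of its objects. In particular, no exponent above the $\frac12$ of [4] holds for all scenes. Decoupling cannot distinguish these cases, since $\|f^\varepsilon-f^0\|_2\asymp\varepsilon^{1/2}$ for every $k$.

**Remark 2.** We do not know whether the logarithm in (11) can be removed. We also prove no lower bound for $d\ge3$, and we do not claim that the logarithm in Corollary 1 is necessary.

## Appendix A: Proof of Proposition 1

We measure smoothness at the position-dependent scale $\rho$ by the weighted Peetre $K$-functional

$$\|u\|_\rho^2:=\inf\{\|h\|_2^2+\|\nabla v\|_2^2:\ u=\rho h+v,\ h\in L^2,\ v\in H^1\}.$$

For families, $\|u\|_\rho^2:=\sum_q\|u_q\|_\rho^2$. Note that $\|u\|_\rho\le\|u/\rho\|_2$. The proof rests on the two bounds

$$\|U^n(\rho h+v)\|_\rho\lesssim\|h\|_2+\kappa^n\|\nabla v\|_2,\qquad\|[W,F_\tau]u\|_2\lesssim\varepsilon\|u\|_\rho,\tag{12}$$

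established in Lemmas 1 and 2, and on the decomposition of indicator functions in Lemma 3. We first deduce (9) from these results.

Let $\Phi^N$ consist of the layers $n<N$ in (2). It is the composition of $W$ with the contractive map $(z_0,(z_\lambda)_\lambda)\mapsto(z_0,\Phi^{N-1}((|z_\lambda|)_\lambda))$. As $F_\tau$ commutes with the modulus,

$$|||\Phi^N(F_\tau u)-F_\tau\Phi^N(u)|||\le\|[W,F_\tau]u\|_2+|||\Phi^{N-1}(F_\tau Uu)-F_\tau\Phi^{N-1}(Uu)|||.$$

This reduction to commutators is due to Mallat [1]. Moreover, $\|\nabla(u*\chi)\|_2\lesssim\|u\|_\rho$, because $\rho\le2$ and $\hat\chi$ has compact support. We iterate, let $N\to\infty$, and bound $F_\tau\Phi(f)-\Phi(f)$ by (7). The result is

$$|||\Phi(F_\tau f)-\Phi(f)|||\lesssim\varepsilon\sum_{n\ge0}\|U^nf\|_\rho.$$

For $0<t\le1$, write $\mathbb 1_{B_i}=\rho h_i+v_i$ as in Lemma 3. Extend each $G_j$ to $[0,1]^m$ so that it is affine in each variable. Put $v:=\sum_jf_jG_j(v_1,\dots,v_m)$ and $h:=(f-v)/\rho$. The $G_j$ and their first partial derivatives are bounded by $1$, so

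$$\|h\|_2\lesssim(tJ)^{1/2},\qquad\|\nabla v\|_2\lesssim1+(J/t)^{1/2}.$$

In layer $n$ we choose $t=\kappa^n$. Then (12) gives $\|U^nf\|_\rho\lesssim\kappa^{n/2}(1+J)^{1/2}$, and summing over $n$ proves (9). ∎

We turn to the lemmas. In them, $\rho:\mathbb R^d\to(0,2]$ is any $1$-Lipschitz function with positive infimum, and no constant depends on $\rho$.

We need Calderón's commutator theorem [13] in the form proved by Coifman and Meyer [14]: *if $|\nabla^ja(\omega)|\le C_j\langle\omega\rangle^{1-j}$ for all $j\ge0$ and $p$ is Lipschitz, then $\|[a(D),p]h\|_2\le C\|\nabla p\|_\infty\|h\|_2$, where $C$ depends only on $d$ and the $C_j$.* Here, $a(D)$ is the Fourier multiplier with symbol $a$.

The finite sums $\omega_j(\pm\hat\chi+\sum_\lambda\pm\hat g_\lambda)$ and $\sum_\lambda\pm|\nu_\lambda|\hat g_\lambda$ satisfy this hypothesis uniformly. Averaging the squared bounds over the signs controls $[\partial_jW,p]$ and $(|\nu_\lambda|[W_\lambda,p])_\lambda$. We also have

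$$\partial_j[W,p]h=[\partial_jW,p]h-(\partial_jp)Wh,\qquad[W,p]\partial_jh=[\partial_jW,p]h-W((\partial_jp)h).$$

For bounded Lipschitz $p$, it follows that

$$\|\nabla[W,p]h\|_2+\|(|\nu_\lambda|[W_\lambda,p]h)_\lambda\|_2+\|[W,p]\partial_jh\|_2\lesssim\|\nabla p\|_\infty\|h\|_2.\tag{13}$$

The last term will only be used for $h\in H^1$.

**Lemma 1.** *For $h\in L^2$, $v\in H^1$, and $n\ge0$, we have $\|U^n(\rho h+v)\|_\rho\lesssim\|h\|_2+\kappa^n\|\nabla v\|_2$, uniformly in $n$.*

*Proof.* Let $u=\rho h+v$. Then $W_\lambda u=\rho W_\lambda h+z_\lambda$, where $z_\lambda:=W_\lambda v+[W_\lambda,\rho]h$. Define

$$v'_\lambda:=|z_\lambda|,\qquad h'_\lambda:=(|W_\lambda u|-|z_\lambda|)/\rho.$$

Thus $Uu=\rho h'+v'$ and $|h'_\lambda|\le|W_\lambda h|$. By (W1), (3), and (13),

$$\|h'\|_2\le\|h\|_2,\qquad\|\nabla v'\|_2\le\kappa\|\nabla v\|_2+C\|h\|_2.$$

By Minkowski's inequality, the same bounds hold for families. After $n$ steps, the two norms are at most $\|h\|_2$ and $\kappa^n\|\nabla v\|_2+C(1-\kappa)^{-1}\|h\|_2$, respectively. ∎

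**Lemma 2.** *(a) Let $X=\xi\cdot\nabla$, where $\xi$ is a Lipschitz vector field with $|\xi|\le1$ and $|D\xi|\le1/\rho$. Then $\|[W,X]u\|_2\lesssim\|u\|_\rho$ for $u\in H^1$.*

*(b) If $\rho\ge\varepsilon$ and (8) holds, then $\|[W,F_\tau]u\|_2\lesssim\varepsilon\|u\|_\rho$ for $u\in L^2$.*

*Proof.* (a) Let $u=\rho h+v$ with $v\in H^1$, so that $h\in H^1$. Clearly, $\|[W,X]v\|_2\le2\|\nabla v\|_2$. The product rule gives

$$[W,X](\rho h)=[W,(\xi\cdot\nabla\rho)]h+\sum_j[W,\rho\xi_j]\partial_jh-X[W,\rho]h.$$

The function $\xi\cdot\nabla\rho$ is bounded by $1$, and $\rho\xi_j$ is $2$-Lipschitz. By (13), the right-hand side has norm $\lesssim\|h\|_2$.

(b) Mollifying $\tau$ at a scale below $\varepsilon$ preserves (8) with $2A$ in place of $A$, and the corresponding deformation operators converge strongly to $F_\tau$. We may thus assume that $\tau$ is smooth and, by density, that $u\in C_c^\infty$.

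As in [6], we conjugate along a path of deformations. For $0\le t\le1$, let $\varphi_t:=\mathrm{id}-t\tau$, $F_t:=F_{t\tau}$, and $X_t:=(\tau\circ\varphi_t^{-1})\cdot\nabla$. Then $\partial_tF_t=-F_tX_t$, and differentiating $F_tWF_t^{-1}$ gives

$$F_\tau Wu-WF_\tau u=\int_0^1F_t[W,X_t]F_t^{-1}F_\tau u\,dt.$$

The maps $\varphi_t^{\pm1}$ are $2$-Lipschitz and move points by at most $A\varepsilon\le A\inf\rho$. Hence $\rho\circ\varphi_t^{\pm1}\asymp\rho$. It follows that $F_t^{\pm1}$ are uniformly bounded with respect to $\|\cdot\|_\rho$, and that $X_t/(C\varepsilon)$ satisfies the hypotheses of (a). This proves (b). ∎

**Lemma 3.** *Let $B$ be a compact domain with $C^2$-boundary, and let $J_B:=\int_{\partial B}\rho^{-1}d\sigma$. For $0<t\le1$, we can write $\mathbb 1_B=\rho h+v$ with $v\in H^1$, $0\le v\le1$, $\|h\|_2^2\lesssim tJ_B$, and $\|\nabla v\|_2^2\lesssim J_B/t$. The constants depend only on $d$.*

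*Proof.* Let $\phi$ be a smooth probability density supported in $\{|x|<\frac12\}$. Put $\phi_s:=s^{-d}\phi(\cdot/s)$ and $V(x,s):=(\mathbb 1_B*\phi_s)(x)$. We have $|\nabla_{x,s}V|\lesssim1/s$. Since $\partial_s\phi_s=-\operatorname{div}(s^{-1}x\phi_s)$, the divergence theorem also gives

$$|\nabla_{x,s}V(x,s)|\lesssim P(x,s):=s^{-d}\sigma\{y\in\partial B:|x-y|<s/2\}.$$

If $|x-y|<\rho(x)/2$, then $\rho(x)\asymp\rho(y)$. By Fubini's theorem, therefore,

$$\int\rho(x)^{-1}P(x,t'\rho(x))\,dx\lesssim J_B\qquad\text{for all }0<t'\le1.$$

Set $v(x):=V(x,t\rho(x))$ and $h:=(\mathbb 1_B-v)/\rho$. Almost everywhere,

$$|\nabla v|^2\lesssim\frac{P(x,t\rho)}{t\rho},\qquad|h|^2\le\frac{|\mathbb 1_B-v|}{\rho^2}\lesssim\int_0^t\frac{P(x,t'\rho)}{\rho}\,dt'.$$

Integration in $x$ finishes the proof. ∎

## Appendix B: Proof of the lower bound in Theorem 2

The idea is as follows. To a wavelet of scale $r\ll\varepsilon$, the two edges of $f^0$ cancel over a length $\ell=r^{1/k}$ around the contact point, whereas those of $f^\varepsilon$ do not. The network carries this hole in the edge response up to the scale $\ell$, where filters oscillating *along* the edge detect it.

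Constants now depend only on the bank and $k$, and $\varepsilon$ is small. Set

$$n:=\Big\lceil\frac{3\log\varepsilon}{\log\kappa}\Big\rceil,\quad\ell:=\frac{\varepsilon^{1/k}}{n^{30}},\quad r:=\ell^k,\quad t:=\frac\ell{n^4},\quad L:=\ell n^4,\quad s:=\frac{c_*t}n,$$

with $c_*>0$ fixed in Lemma 5. Then $\kappa^n\le\varepsilon^3$ and $r\le t\le\ell\le L\le\varepsilon^{1/k}$. Fix $\theta_1\in(\theta_0,\pi/4)$, and let $c_1:=\tan\theta_1<1$ and $c_2:=\tan(\theta_1-\theta_0)$.

Only boundedly many filters are nonzero at any given frequency. By (W1), there is thus a filter $g=g_{\lambda_0}$ with $|\hat g(0,1/r)|\gtrsim1$. It has $r_{\lambda_0}\asymp r$, and its spectrum lies in $\{|\omega_1|\le c_1|\omega_2|\}$. Put $u^0:=|f^0*g|$ and $u^\varepsilon:=|f^\varepsilon*g|$.

Let $\mathcal F:=\{\lambda:r_\lambda\le s\}$, and let $\mathcal Q$ be the set of paths of length $0,\dots,n-1$ with entries in $\mathcal F$. Let $\mathcal H$ be the set of $\mu$ for which $\operatorname{supp}\hat g_\mu$ meets

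$$\Sigma:=\{\omega:\ 1/L\le|\omega_1|\le1/t,\ |\omega_2|\le c_2/L\}.$$

For $\mu\in\mathcal H$, the spectrum of $g_\mu$ lies in $\{|\omega_2|\le c_1|\omega_1|\}$, and $t\lesssim r_\mu\lesssim L$. In particular, $\mathcal H\cap\mathcal F=\emptyset$. Define

$$\mathcal N(u)^2:=\sum_{q\in\mathcal Q}\sum_{\mu\in\mathcal H}\|W_\mu U[q]u\|_2^2.$$

None of the paths $(\lambda_0,q,\mu)$ is an initial segment of another. By (4), $\mathcal N(|f*g|)$ is therefore the norm of the part of $\Phi(f)$ indexed by these paths and their continuations. Lemmas 4 and 6 below then give

$$|||\Phi(f^\varepsilon)-\Phi(f^0)|||\ge\mathcal N(u^0)-\mathcal N(u^\varepsilon)\ge\big(cn^{-9}-Cn^{-19/2}\big)\sqrt{r\ell}.$$

Since $\sqrt{r\ell}=\varepsilon^{\frac12+\frac1{2k}}n^{-15k-15}$ and $n\asymp\log(1/\varepsilon)$, this proves (11). ∎

Both lemmas use a bound on the edge response. Let $M:=3k+5$. We call a bounded weight $w>0$ *moderate* if $w(x)\le(1+|x-y|/t)^{2M}w(y)$ for all $x,y$. Let $f\in\{f^0,f^\varepsilon\}$, let $\Gamma$ be the union of its two edges, and set

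$$Q[w](x):=\frac1r\int_\Gamma\Big\langle\frac{x-y}r\Big\rangle^{-3}w(y)\,d\sigma(y).$$

The length of $\Gamma$ inside any disc of radius $a$ is $\lesssim a$, so $Q[1]\lesssim1$. The Cauchy–Schwarz inequality then gives $\|Q[w]\|_2^2\lesssim r\int_\Gamma w^2d\sigma$.

Dividing $\hat g$ by $i\omega_2$ shows that $g=\partial_2G$, with $|G(x)|\le C_Nr^{-1}\langle x/r\rangle^{-N}$ for all $N$. For a fixed bounded smooth function $\eta=\eta(x_1)$, we have $(\eta f)*g=(\eta\,\partial_2f)*G$. The measure $\nabla f$ is dominated by $\sigma|_\Gamma$. For moderate $w$, we conclude that

$$\|w\cdot((\eta f)*g)\|_2^2\lesssim\|Q[w]\|_2^2\lesssim r\int_\Gamma w^2\,d\sigma.\tag{14}$$

Finally, let $\gamma(x_1):=1-(1-|x_1|^k)^{1/k}$. The edges of $f^\varepsilon$ are the graphs $x_2=\pm(\varepsilon+\gamma)$ and $x_2=\pm(2+\varepsilon-\gamma)$. On compact subsets of $(-1,1)$, we have $\gamma\asymp|x_1|^k$, $|\gamma'|\asymp|x_1|^{k-1}$, and $|\gamma''|\lesssim1$.

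**Lemma 4.** $\mathcal N(u^\varepsilon)\lesssim n^{-19/2}\sqrt{r\ell}$.

*Proof.* Write $f=f^\varepsilon$ and $u=u^\varepsilon$. Let $\rho(x):=\varepsilon^{1/k}+\min\{|x_1|,1\}$. The weight $1/\rho$ is moderate, and

$$r\int_\Gamma\rho^{-2}d\sigma\lesssim E^2:=r\varepsilon^{-1/k}.$$

We construct vector fields tangent to $\Gamma$. Fix $c_0\in(1,1/c_1)$. Take smooth cutoffs $0\le\zeta,\tilde\zeta\le1$ in the variable $x_1$, supported in $\{|\gamma'|<c_0\}$, with $\zeta=1$ on $\{|\gamma'|\le1\}$ and $\tilde\zeta=1$ on $\operatorname{supp}\zeta$. With $\pi_1(y):=\max\{-1,\min\{1,y\}\}$, set

$$b(x):=\tilde\zeta\,\gamma'\;\pi_1\Big(\frac{x_2}{\varepsilon+\gamma}\Big)\,\pi_1\Big(\frac{1+\varepsilon-|x_2|}{1-\gamma}\Big),\qquad X:=\partial_1+b\,\partial_2.$$

Then $X$ is tangent to $\Gamma$ over $\operatorname{supp}\zeta$. Moreover, $|b|\le c_0$ and $|\nabla b|\lesssim1+|\gamma'|/(\varepsilon+\gamma)\lesssim1/\rho$ on $\operatorname{supp}\tilde\zeta$. These bounds imply $|b(x)-b(y)|\lesssim|x-y|/\rho(y)$ for all $x,y$.

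The four arcs of $\Gamma$ on which $|\gamma'|\ge1$ are uniformly separated $C^2$-graphs over $x_2$, of slope at most $1$. Extend this slope to a function $\tilde b$ on $\mathbb R^2$ with $|\tilde b|\le1$ and $|\nabla\tilde b|\lesssim1$. Then $\tilde X:=\partial_2+\tilde b\,\partial_1$ is tangent to these arcs.

Tangency means that the measures $\zeta Xf$ and $(1-\zeta)\tilde Xf$ vanish. For $z_1:=(\zeta f)*g$ and $z_2:=((1-\zeta)f)*g$, we therefore have

$$\begin{aligned}Xz_1(x)&=((\zeta'f)*g)(x)+\int g(x-y)\big(b(x)-b(y)\big)\,\zeta\,\partial_2f(dy),\\ \tilde Xz_2(x)&=-\tilde b(x)((\zeta'f)*g)(x)+\int g(x-y)\big(\tilde b(x)-\tilde b(y)\big)(1-\zeta)\,\partial_1f(dy).\end{aligned}$$

By (1), both integrals are $\lesssim Q[1/\rho]$ in modulus. Hence (14) gives $\|Xz_1\|_2+\|\tilde Xz_2\|_2\lesssim E$. The location of the spectrum of $g$ implies

$$\|\tilde Xz_2\|_2\ge(1-c_1)\|\partial_2z_2\|_2\gtrsim\|\nabla z_2\|_2\gtrsim\|Xz_2\|_2.$$

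Since $u=|z_1+z_2|$ and $\big|X|z|\big|\le|Xz|$, we obtain $\|Xu\|_2\lesssim E$. By (14), also $\|u/\rho\|_2\lesssim E$.

Lemma 1 with $v=0$ now gives $\|U^ju\|_\rho\lesssim E$ for all $j$. By Lemma 2(a),

$$\|XU^{j+1}u\|_2\le\|XWU^ju\|_2\le\|XU^ju\|_2+CE.$$

Thus $\|XWU^ju\|_2\lesssim nE$ for $j<n$. For $\mu\in\mathcal H$ and $z=W_\mu U[q]u$, we have $\|Xz\|_2\ge(1-c_0c_1)\|\partial_1z\|_2\gtrsim\|z\|_2/L$. Summation gives $\mathcal N(u)^2\lesssim L^2n^3E^2=n^{-19}r\ell$. ∎

The next lemma says that the paths in $\mathcal Q$ keep energy in place and convert it into local averages.

**Lemma 5.** *If $c_*$ is small enough, then for all moderate $w\le1$ and all $u\in H^1$,*

$$\sum_{q\in\mathcal Q}\|wU[q]u\|_2^2\le2n\|wu\|_2^2,\qquad\|wu\|_2^2\lesssim s^{-2}\sum_{q\in\mathcal Q}\|wU[q]u\|_1^2+\kappa^{2n}\|\nabla u\|_2^2.$$

*Proof.* We have $|w(x)/w(y)-1|\le(1+|x-y|/t)^{2M}-1$. By (1) and Young's inequality, $\|[w,W_\lambda]z\|_2\lesssim(r_\lambda/t)\|wz\|_2$ for $\lambda\in\mathcal F$. Let $W_{\mathcal F}:=(W_\lambda)_{\lambda\in\mathcal F}$. Since $\sum_{\mathcal F}r_\lambda^2\lesssim s^2$, we can choose $c_*$ such that

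$$\|[w,W_{\mathcal F}]z\|_2\le\frac1{20n}\|wz\|_2.$$

Let $Y_j:=(U[q]u)_{q\in\mathcal F^j}$, $y_j:=\|wY_j\|_2$, and $a_j:=\|W_{\mathcal F}(wY_j)\|_2$. Then $a_j\le y_j$ and $|y_{j+1}-a_j|\le y_j/(20n)$. Hence $y_j^2\le2y_0^2$ for $j\le n$, which is the first claim. It also follows that $a_j^2-y_{j+1}^2\le y_j^2/(10n)$.

The multiplier $1-\sum_{\mathcal F}|\hat g_\lambda|^2$ lies in $[0,1]$ and is supported in $\{|\omega|\lesssim1/s\}$. Therefore, $\|z\|_2^2-\|W_{\mathcal F}z\|_2^2\lesssim s^{-2}\|z\|_1^2$. Consequently,

$$y_j^2-y_{j+1}^2\le Cs^{-2}\sum_{q\in\mathcal F^j}\|wU[q]u\|_1^2+\frac{y_0^2}{5n}.$$

Summing over $j<n$ and bounding $y_n\le\|U^nu\|_2$ by (4) gives the second claim. ∎

**Lemma 6.** $\mathcal N(u^0)\gtrsim n^{-9}\sqrt{r\ell}$.

*Proof.* Write $u=u^0$ and $w_{a,p}(x):=(1+|x_1|/a)^{-p}(1+|x_2|/L)^{-p}$. The weights $w_0:=w_{\ell,M}$, $w_1:=w_{t,3k}$, and $w_2:=w_{L,3k}$ are moderate.

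*Step 1: the hole.* We claim that

$$\|w_0u\|_2\gtrsim\sqrt{r\ell},\qquad\|w_1u\|_2\lesssim n^{-8}\sqrt{rt},\qquad\|w_2u\|_2\lesssim\sqrt{rL}.\tag{15}$$

The third bound follows from (14). For the other two, let $Z:=\{|y_1|\le\frac12,\ |y_2|<\gamma(y_1)\}$ be the gap between the objects. We have $f^0=1-\mathbb 1_Z$ a.e. on $[-\frac12,\frac12]^2$, and $\int g=0$. Hence $u=|\mathbb 1_Z*g|+O(r^2)$ on $[-\frac14,\frac14]^2$.

Young's inequality in the variable $x_2$ and (1) give

$$\|(\mathbb 1_Z*g)(x_1,\cdot)\|_2\le\int_{-1/2}^{1/2}2\gamma(y_1)\|g(x_1-y_1,\cdot)\|_2\,dy_1\lesssim r^{-1/2}(|x_1|+r)^k.$$

Thus $\|w_1(\mathbb 1_Z*g)\|_2^2\lesssim t^{2k+1}/r=n^{-8k}rt$. Outside $[-\frac14,\frac14]^2$, we use $w_1\lesssim L^{3k}\le\varepsilon^3$ and $\|u\|_2\lesssim1$. The errors $O(r^2+\varepsilon^3)$ are $o(n^{-8}r)$, and $k\ge2$, so the second bound follows.

For the first bound, let $\bar g(x_2):=\int g(x_1,x_2)\,dx_1$. We have $\|\bar g\|_1\ge|\hat g(0,1/r)|\gtrsim1$. By (1), there is an $x^*$ with $|x^*|\lesssim r$ and $|\bar g(x^*)|\gtrsim1/r$. As $|\bar g'|\lesssim r^{-2}$, there is a constant $c_3>0$ such that $|\bar g-\bar g(x^*)|\le|\bar g(x^*)|/2$ within distance $2c_3r$ of $x^*$. The rectangle

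$$\{x:\ x_1>0,\ c_3r/2\le\gamma(x_1)\le c_3r,\ |x_2-x^*|\le c_3r\}$$

has area $\asymp r\ell$, and $x_1\asymp\ell$ and $w_0\gtrsim1$ on it. For $x$ in this rectangle and $|y_1|\le\frac12$, we have $|\gamma(y_1)-\gamma(x_1)|\lesssim|y_1-x_1|(\ell+|y_1-x_1|)$. Together with (1), this gives

$$(\mathbb 1_Z*g)(x)=\int_{|y_2|<\gamma(x_1)}\bar g(x_2-y_2)\,dy_2+O(\ell).$$

The integral has modulus at least $\gamma(x_1)|\bar g(x^*)|\gtrsim1$. So $u\gtrsim1$ on the rectangle, and (15) is proved.

*Step 2: a test function.* Choose an even probability density $\phi$ on $\mathbb R$ with $\phi(y)\asymp(1+|y|)^{-M}$ and $\operatorname{supp}\hat\phi\subseteq[-1,1]$. For instance, convolve $(1+|y|)^{-M}$ with a suitable even, nonnegative, band-limited Schwartz function. Let $\Theta$ be a Schwartz function with $\hat\Theta=1$ on $[-1,1]$. Write $\phi_a:=a^{-1}\phi(\cdot/a)$, and likewise for $\Theta$. Define

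$$a_0:=\phi_\ell,\qquad a_1:=\phi_t,\qquad a_2:=(\phi_\ell-\phi_t)*\Theta_L,\qquad\psi_i(x):=a_i(x_1)\,\phi(c_2x_2/L).$$

The function $\psi:=\psi_0-\psi_1-\psi_2$ has its spectrum in $\Sigma$.

The moments of orders $0$ and $1$ of $\phi_\ell-\phi_t$ vanish. A second-order Taylor expansion of $\Theta_L$ therefore gives $|a_2(x_1)|\lesssim\ell^2L^{-3}(1+|x_1|/L)^{-3k-1}$. Hence

$$\psi_0\gtrsim\frac{w_0}\ell,\qquad\Big\|\frac{\psi_1}{w_1}\Big\|_2\lesssim\sqrt{L/t},\qquad\Big\|\frac{\psi_2}{w_2}\Big\|_2\lesssim\frac{\ell^2}{L^2}=n^{-8},\qquad\|\psi\|_2\lesssim n^4.$$

*Step 3: conclusion.* Consider the seminorm $T(\psi):=\big(\sum_{q\in\mathcal Q}|\langle U[q]u,\psi\rangle|^2\big)^{1/2}$. The Cauchy–Schwarz inequality, the first part of Lemma 5, and (15) give, for $i=1,2$,

$$T(\psi_i)\lesssim\sqrt n\,\|\psi_i/w_i\|_2\|w_iu\|_2\lesssim n^{-15/2}\sqrt{rL}=n^{-11/2}\sqrt{r\ell}.$$

For $\psi_0$ we use that the feature maps are nonnegative, a property exploited for global energy estimates in [15]. It gives $\langle U[q]u,\psi_0\rangle\gtrsim\ell^{-1}\|w_0U[q]u\|_1$. Since $\kappa^n\|\nabla u\|_2\lesssim\varepsilon^3/r=o(\sqrt{r\ell})$, the second part of Lemma 5 and (15) yield

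$$T(\psi_0)\gtrsim(s/\ell)\sqrt{r\ell}\gtrsim n^{-5}\sqrt{r\ell}.$$

Therefore, $T(\psi)\gtrsim n^{-5}\sqrt{r\ell}$.

Finally, $\hat\chi$ vanishes on $\Sigma$ for small $\varepsilon$, so $\sum_{\mu\in\mathcal H}|\hat g_\mu|^2=1$ there. Plancherel's theorem gives $T(\psi)\le\|\psi\|_2\,\mathcal N(u)\lesssim n^4\mathcal N(u)$, which proves the lemma. ∎
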